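\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered,algo2e]{algorithm2e}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Exact Limits of Supervisory Control under Hidden Switching\\ via Markov-Parameter Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when feedback can stabilize a partially observed linear plant that switches among $N$ known models according to an unmeasured signal.
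The signal ranges over an arbitrary shift-invariant set, and we assume no observability, no distinguishability and no slow switching.
We prove that the infimal decay rate over all causal nonlinear controllers is $\lim_T\theta_T^{1/T}$, where $\theta_T$ is the value of an explicit semidefinite program, and that finite $\mathcal L_2$-gain is achievable if and only if $\theta_T<1$ for some $T$.
The program describes a \emph{linear} controller that is told the time-varying Markov parameters of the plant up to the present.
A supervisor with a small probing signal imitates any such controller in all but $d_x$ episodes of an arbitrarily long cycle, where $d_x$ is the state dimension.
A Gaussian projection argument shows that no controller can do better.
It follows that, for almost every library of models, whatever can be stabilized with a measured switching signal can be stabilized without it, even if the plant switches at every step.
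For all libraries, an average dwell time that is independent of $N$, of the dimensions and of the separation between models suffices.
We also treat Markov jump plants and the local stabilization of nonlinear plants.
\end{abstract}

\section{Introduction}
This paper gives a necessary and sufficient condition for the supervisory control of a plant that keeps changing.
A supervisor compares measurements with a library of candidate models and decides which controller to place in the loop~\citep{morse,liberzon}.
The usual reason to keep such a library is that the plant moves between operating conditions, and does so unannounced.
The basic question is then which patterns of change a supervisor can keep up with.

Finite-time analyses of supervision address a plant that is unknown but fixed.
\citet{sj2}, extending their earlier work~\citep{sj1}, showed that one probed trajectory can test many models at once by comparing closed-loop Markov parameters, even under a destabilizing controller.
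Under observability and separation assumptions, their algorithm finds the matching controller with high probability in $O(\alpha\,\mathrm{polylog}N)$ steps, where $\alpha\le N$ is the independence number of a graph of valid tests, and then commits to it.
For a plant that switches, output-feedback results give sufficient conditions, in which switches are rare enough for the loop to recover between them~\citep{vu,battistelli,bbt}.
Exact conditions are available when the switching signal is measured~\citep{ld,lk}, and for hidden Markov switching with a measured state under identifiability assumptions~\citep{xue}.
To our knowledge, none was known for noisy output feedback and a general class of hidden signals.

We show that Markov parameters, which serve as a test statistic in~\citep{sj2}, are exactly the information that a supervisor can use for stabilization.
Two obstacles stand in the way.
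First, the Markov parameters cannot always be learned.
The number of hypotheses grows exponentially with time, and an unobserved part of the state can surface at any moment and mimic the response to a probe.
Second, a nonlinear controller might exploit other information, such as the shape of the free response.
We prove that the first effect occurs too rarely to change the decay rate, and that disturbances can always remove the second advantage.
Appendix~\ref{app:related} discusses further literature and the origins of our techniques.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, reduces stabilization under hidden switching, a dual control problem over all causal nonlinear laws, to a sequence of convex programs.
The contributions fall into three parts.
\begin{enumerate}[wide,labelindent=3pt,label=\arabic*),itemsep=2pt]
\item In Section~\ref{sec:criterion}, we construct a criterion that evaluates entire switching paths.
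It imitates any linear controller that is told the Markov parameters, except in at most $d_x$ episodes (Proposition~\ref{prop:imitate}).
This count does not depend on $N$, on the horizon or on the number of switches.
\item In Section~\ref{sec:main}, we prove the converse for nonlinear and randomized supervisors (Proposition~\ref{prop:converse}).
Together, the two directions give the exact stabilizability condition and the exact decay rate.
\item In Section~\ref{sec:consequences}, we deduce that hiding the switching signal is harmless for generic libraries (Corollary~\ref{cor:generic}), and that the required dwell time does not grow with the library (Corollary~\ref{cor:dwell}).
We also find the exact mean-square rate for generic hidden Markov jump plants under output feedback (Corollary~\ref{cor:markov}) and an exact local condition for nonlinear plants (Corollary~\ref{cor:nonlinear}).
\end{enumerate}

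\section{Problem settings}
A \emph{library} is a collection $\{(C_i,A_i,B_i)\}_{i=1}^N$ of known models. The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=A_{\sigma_t}x_t+B_{\sigma_t}u_t+w_t,\qquad y_t=C_{\sigma_t}x_t+\eta_t,
\end{equation}
with $x_t\in\RR^{d_x}$, $u_t\in\RR^{d_u}$ and $y_t\in\RR^{d_y}$.
The initial state and the disturbances $w,\eta$ are arbitrary.
The switching signal $\sigma$ is not measured.
It belongs to a known nonempty set $\cS\subseteq[N]^{\mathbb N}$ that is \emph{shift-invariant}: if $(\sigma_0,\sigma_1,\dots)\in\cS$, then $(\sigma_1,\sigma_2,\dots)\in\cS$.
Examples are the constant signals, all signals, the signals with a given minimum or average dwell time, and the walks on a directed graph.
We write $\cS_T$ for the finite set of prefixes $(\sigma_0,\dots,\sigma_{T-1})$, which we call \emph{words}.
Norms are Euclidean for vectors and stacked signals, and induced for matrices.

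A \emph{supervisor} is any sequence of Borel maps $u_t=\kappa_t(y_0,\dots,y_t,\omega)$, where $\omega$ is an optional random seed.

\begin{definition}\label{def:gain}
A supervisor has \emph{finite gain} if there are constants $\Gamma,\beta_1,\beta_2,\dots$ such that
\begin{equation}\label{eq:gain}
\EE_\omega\Big[\sum_{t=0}^{T}\norm{x_t}^2+\sum_{t=0}^{T-1}\norm{u_t}^2\Big]\le\Gamma^2\norm{\xi}^2+\beta_T
\end{equation}
for all $T$, all $\sigma\in\cS$ and all $\xi=(x_0,w_{0:T-1},\eta_{0:T-1})$.
A deterministic supervisor \emph{attains rate} $\rho>0$ if, for some $\Gamma$, all trajectories with $\sigma\in\cS$ satisfy
\begin{equation}\label{eq:rate}
\norm{x_t}+\norm{u_t}\le\Gamma\Big(\rho^t\norm{x_0}+\sum_{s=0}^t\rho^{t-s}\big(\norm{w_s}+\norm{\eta_s}\big)\Big)\qquad\text{for all }t.
\end{equation}
\end{definition}

The first notion is deliberately weak: the offsets $\beta_T$ allow, for example, persistent exploration.
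The second, for $\rho<1$, is exponential input-to-state stability.
It implies~\eqref{eq:gain} with $\beta_T=0$ by Young's inequality, and it keeps every moment of the state bounded under i.i.d.\ Gaussian noise.

For a word $\sigma\in\cS_T$, stack $y=y_{0:T-1}$ and $u=u_{0:T-1}$. The noise-free plant defines four matrices through
\begin{equation}\label{eq:lifted}
y=\cO_\sigma x_0+G_\sigma u,\qquad x_T=\Phi_\sigma x_0+\cR_\sigma u.
\end{equation}
The matrix $G_\sigma$ is strictly block lower triangular. Its blocks are the \emph{Markov parameters}
\[
G_\sigma(t,s)=C_{\sigma_t}A_{\sigma_{t-1}}\cdots A_{\sigma_{s+1}}B_{\sigma_s},\qquad 0\le s<t<T.
\]
Let $G_\sigma^t$ be its leading submatrix with block indices $0,\dots,t$. Throughout, ``row'' means block row.

\begin{definition}\label{def:adapted}
A family $(K_\sigma)_{\sigma\in\cS_T}$ of block lower triangular $Td_u\times Td_y$ matrices is \emph{adapted} if, for each $t$, row $t$ of $K_\sigma$ depends on $\sigma$ only through $G^t_\sigma$.
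\end{definition}

Thus $u=K_\sigma y$ is a linear controller that is told the Markov parameters up to the present.
Introduce the Youla variable $Q_\sigma=K_\sigma(I-G_\sigma K_\sigma)^{-1}$, so that $K_\sigma=Q_\sigma(I+G_\sigma Q_\sigma)^{-1}$.
Taking leading submatrices commutes with products and inverses of triangular matrices, so $K$ is adapted exactly when $Q$ is.
The noise-free loop maps $x_0$ to $x_T=F_\sigma x_0$, where $F_\sigma=\Phi_\sigma+\cR_\sigma Q_\sigma\cO_\sigma$. Define
\begin{equation}\label{eq:theta}
\boxed{\ \theta_T:=\min_{Q\text{ adapted}}\ \max_{\sigma\in\cS_T}\ \norm{\Phi_\sigma+\cR_\sigma Q_\sigma\cO_\sigma},\qquad \rho_\star:=\inf_{T\ge1}\theta_T^{1/T}.\ }
\end{equation}
Adaptedness is a set of linear equalities, so $\theta_T$ is the value of a semidefinite program.
The minimum is attained, since it is the distance from a point to a subspace of a finite-dimensional normed space.
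By shift invariance, running one adapted controller after another gives an adapted controller.
Hence $\theta_{T+T'}\le\theta_T\theta_{T'}$, and $\rho_\star=\lim_T\theta_T^{1/T}$ by Fekete's lemma.

\section{Cross-path evaluation criterion}\label{sec:criterion}
In this section we fix $h\ge1$ and an adapted family $(K_q)_{q\in\cS_h}$ with closed-loop maps $F_q$, and we imitate it using only the outputs.
We work over a \emph{cycle} of $T=Lh$ steps, divided into $L$ \emph{episodes} of length $h$.
Put $W=|\cS_T|$ and $\nu=\norm{(w_{0:T-1},\eta_{0:T-1})}$.
The letter $D$ denotes constants that may change from line to line.
They depend only on $T$ and on the norms of the model matrices, of the $K_q$ and of the finitely many pseudo-inverses in~\eqref{eq:xhat} below.

Consider the episode that starts at time $s=\ell h$, and let $Y=y_{0:s-1}$ and $U=u_{0:s-1}$ be the data collected so far in the cycle.
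A \emph{hypothesis} is a word $pq\in\cS_{s+h}$, where $p$ has length $s$ and describes the past, and $q\in\cS_h$ describes the coming episode.
There are at most $W$ hypotheses.

\subsection{Part 1: Prediction without observability}
For each past $p$, we estimate the initial state by least squares and propagate it to time $s$:
\begin{equation}\label{eq:xhat}
\hat x_p:=\Phi_p\cO_p^\dagger(Y-G_pU)+\cR_pU.
\end{equation}
When $s=0$, we take $\hat x_p=0$, $\Phi_p=I$ and $\cO_p=0$.
This estimate can be very poor, even for the true $p$.
What matters is whether its error shows in the next $h$ outputs.
Call the episode \emph{exceptional} if the true word $pq$ satisfies $\operatorname{rank}\cO_{pq}>\operatorname{rank}\cO_p$, and \emph{regular} otherwise.
This classification depends on $\sigma$ alone, and the supervisor does not need to know it.

\begin{lemma}\label{lem:rank}
A cycle has at most $d_x$ exceptional episodes. In a regular episode, the true word $pq$ satisfies $\norm{\cO_q(x_s-\hat x_p)}\le D\nu$, whatever the initial state and the past inputs.
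\end{lemma}
\begin{proof}
Since $\cO_{pq}=[\cO_p;\cO_q\Phi_p]$, the rank is nondecreasing along the cycle. It never exceeds $d_x$, which proves the first claim.
Write $Y=\cO_px_0+G_pU+n$ and $x_s=\Phi_px_0+\cR_pU+n'$, where $\norm n+\norm{n'}\le D\nu$. Then
\[
x_s-\hat x_p=\Phi_p(I-\cO_p^\dagger\cO_p)x_0-\Phi_p\cO_p^\dagger n+n'.
\]
The vector $(I-\cO_p^\dagger\cO_p)x_0$ lies in $\ker\cO_p$. In a regular episode this kernel equals $\ker\cO_{pq}$, so $\cO_q\Phi_p$ annihilates it.
\end{proof}

\subsection{Part 2: A separating probe}
If $pq$ were true and we applied $u=K_qy+v$ during the episode, with a probe $v\in\RR^{hd_u}$, we would predict the outputs
\begin{equation}\label{eq:predict}
\hat y^{pq}(v):=(I-G_qK_q)^{-1}\cO_q\hat x_p+H_qv,\qquad H_q:=G_q(I-K_qG_q)^{-1}.
\end{equation}
These finitely many affine functions of $v$ are known before the episode begins. We can therefore choose the probe to keep them apart.

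\begin{lemma}\label{lem:probe}
There are a unit vector $g$ and a number $\gamma>0$, depending only on $(G_q,K_q)_{q\in\cS_h}$, with the following property.
For any data $Y,U$ and any $\mu\ge0$, some $v\in\{j\mu g/W^2:1\le j\le W^2\}$ satisfies
\begin{equation}\label{eq:separate}
\norm{\hat y_k^{pq}(v)-\hat y_k^{p'q'}(v)}\ge\frac{\gamma\mu}{2W^2}
\end{equation}
for all hypotheses $pq,p'q'$ with $G_q\ne G_{q'}$, where $k$ is the first row in which $G_q$ and $G_{q'}$ differ.
\end{lemma}
\begin{proof}
Fix such $q,q',k$. By adaptedness, $K_q$ and $K_{q'}$ agree in rows $0,\dots,k-1$.
Hence $(I-K_qG_q)^{-1}$ and $(I-K_{q'}G_{q'})^{-1}$ agree in those rows too.
These are the only rows that enter row $k$ of $H_q$ and $H_{q'}$, because $G_q$ and $G_{q'}$ are strictly lower triangular.
So row $k$ of $H_q-H_{q'}$ equals
\[
\Delta_{qq'}:=(\text{row $k$ of }G_q-G_{q'})\,(I-K_qG_q)^{-1}\ne0.
\]
Choose a unit vector $g$ outside the finitely many proper subspaces $\ker\Delta_{qq'}$, and let $\gamma=\min\norm{\Delta_{qq'}g}$, with $\gamma=1$ if there are no such pairs.

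The case $\mu=0$ is trivial. For $\mu>0$, changing $j$ moves the difference in~\eqref{eq:separate} by at least $\gamma\mu/W^2$.
Each pair of hypotheses therefore violates~\eqref{eq:separate} for at most one $j$, and there are fewer than $W^2$ pairs.
\end{proof}

\subsection{Guarantees for the criterion}
Algorithm~\ref{alg:cycle} combines the two parts.
The probe is proportional to the outputs already observed, so no bound on the noise is needed.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\KwIn{Adapted family $(K_q)_{q\in\cS_h}$, number of episodes $L$, probing ratio $\varepsilon\in(0,1]$.}
\For{$s=0,h,\dots,(L-1)h$}{
Compute $\hat x_p$ for every $p\in\cS_s$, and set $\mu=\varepsilon\norm{y_{0:s-1}}$ (so $\mu=0$ if $s=0$).\;
Let $v$ be the probe in Lemma~\ref{lem:probe} with the smallest admissible $j$.\;
\For{$k=0,\dots,h-1$}{
Observe $y_{s+k}$. Select the lexicographically first hypothesis $pq$ that minimizes $\max_{r\le k}\norm{y_{s+r}-\hat y^{pq}_r(v)}$.\;
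Apply $u_{s+k}=\sum_{r\le k}K_q(k,r)\,y_{s+r}+v_k$.\;
}}
\caption{One cycle of supervision with cross-path evaluation}\label{alg:cycle}
\end{algorithm2e}

\begin{proposition}\label{prop:imitate}
There is $M\ge1$, independent of $L$ and $\varepsilon$, such that the following holds.
Let $\sigma=q_0q_1\cdots q_{L-1}\in\cS_T$ with $q_\ell\in\cS_h$, and let $E(\sigma)$ be its set of exceptional episodes, so that $|E(\sigma)|\le d_x$.
For every initial state and all disturbances, Algorithm~\ref{alg:cycle} satisfies
\begin{equation}\label{eq:imitate}
\norm{x_T}\le\Big(M^{d_x}\prod_{\ell\notin E(\sigma)}\norm{F_{q_\ell}}+D\varepsilon\Big)\norm{x_0}+D\Big(1+\frac{W^2}{\gamma\varepsilon}\Big)\nu.
\end{equation}
Moreover, for $0\le t<T$,
\begin{equation}\label{eq:apriori}
\norm{x_t}+\norm{u_t}+\norm{y_t}\le D\Big(\norm{x_0}+\sum_{r\le t}\big(\norm{w_r}+\norm{\eta_r}\big)\Big).
\end{equation}
\end{proposition}

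The proof is in Appendix~\ref{app:imitate}.
The loss from the exceptional episodes does not grow with $L$, so long cycles remove its effect on the exponential rate.

\section{Main algorithm and exact performance limits}\label{sec:main}
Our supervisor repeats Algorithm~\ref{alg:cycle}, discarding all data at the end of each cycle.
It is deterministic, periodic and positively homogeneous, and it remembers at most $T$ steps.

\begin{theorem}\label{thm:main}
For every library and every shift-invariant set $\cS$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Some supervisor, possibly nonlinear and randomized, has finite gain.
\item $\theta_T<1$ for some $T$, that is, $\rho_\star<1$.
\item Algorithm~\ref{alg:cycle}, repeated with suitable parameters, attains a rate $\rho<1$.
\end{enumerate}
Moreover, every rate $\rho>\rho_\star$ is attained by repeating Algorithm~\ref{alg:cycle}, and no supervisor attains a rate $\rho<\rho_\star$.
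\end{theorem}

We state the converse in a form that also covers better-informed supervisors.
A \emph{side information} is a sequence of functions $\iota_t$ of $(\sigma_0,\dots,\sigma_t)$ such that $\iota_t$ determines both $\iota_{t-1}$ and $G_\sigma^t$.
A supervisor with side information $\iota$ may use $\iota_t$ at time $t$.
Define $\theta_T^\iota$ as in~\eqref{eq:theta}, but with row $t$ allowed to depend on $\iota_t$; we call such families $\iota$-adapted.
For $\iota_t=G_\sigma^t$ we recover $\theta_T$.

\begin{proposition}\label{prop:converse}
If a supervisor with side information $\iota$ has finite gain, then $\theta_T^\iota\to0$.
If it attains rate $\rho$, then $\theta^\iota_T=o(\bar\rho^{\,T})$ for every $\bar\rho>\rho$.
\end{proposition}

\begin{proof}[Outline of the proofs]
Complete proofs of both statements are in Appendix~\ref{app:main}.
For achievability, we choose $h$, then $L$, then $\varepsilon$, so that the coefficient of $\norm{x_0}$ in~\eqref{eq:imitate} is at most $\rho^T$.

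For the converse, we drive the given supervisor with Gaussian noise that enters only at the actuator and the sensor.
The law of its observations then depends on $\sigma$ only through the side information.
Projecting its inputs onto linear functions of the noise gives an $\iota$-adapted linear controller, whose gain on horizon $T$ is $O(\sqrt T)$.
The original supervisor also lets us rewrite any initial state and process noise as actuator and sensor noise of comparable size, so this bound extends to them.
Discounting the linear controller then gives $\theta^\iota_T\le e^{-\Omega(\sqrt T)}$.
\end{proof}

\subsection{Consequences}\label{sec:consequences}
The corollaries below are proved in Appendix~\ref{app:cor}.
Usually the Markov parameters reveal the switching signal. We single out two cases.
\begin{enumerate}[itemsep=0pt,leftmargin=3em]
\item[(R0)] The product $C_jB_i$ determines $j$. That is, $C_jB_i=C_{j'}B_{i'}$ implies $j=j'$.
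\item[(R1)] All $C_i$ equal one matrix $C$, and the triple $(CB_i,\,CB_j,\,CA_jB_i)$ determines $j$.
\end{enumerate}
Condition (R0) holds outside a proper algebraic set of libraries. The same is true of (R1) among libraries with a common sensor.

\begin{corollary}[Hidden versus measured switching]\label{cor:generic}
Let $\cS$ be any shift-invariant set.
Under \textup{(R0)}, revealing $\sigma_0,\dots,\sigma_t$ to the supervisor at time $t$ changes neither the achievability of finite gain nor the infimal rate.
Under \textup{(R1)}, the same holds for revealing $\sigma_0,\dots,\sigma_{t-1}$.
\end{corollary}

For example, take the sampled benchmark $k(s-1)/((s+1)(s-2))$ of~\citep{anderson,sj2}, with the uncertain gain $k\in\{1.2^i\}_{i=0}^{20}$ placed at the sensor.
Condition (R0) holds, and a measured gain could simply be divided out.
This plant can therefore be stabilized even if $k$ changes at every sample.

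The next result needs no genericity.
Suppose that each model $j$ comes with a linear time-invariant controller, and let $A_{[i,j]}$ be the state matrix of model $i$ in closed loop with controller $j$.
A signal has \emph{average dwell time} $\tau$ and chatter bound $N_0$ if any $k$ consecutive steps contain at most $N_0+k/\tau$ switches.

\begin{corollary}[A dwell time independent of the library size]\label{cor:dwell}
For $\Lambda\ge1$ and $\lambda\in(0,1)$ there is $\tau_0=\tau_0(\Lambda,\lambda)$ with the following property.
Suppose that all state-space matrices of the models and controllers have norm at most $\Lambda$, and that $\norm{A_{[i,i]}^t}\le\Lambda\lambda^t$ for all $i$ and $t$.
Then $\rho_\star<1$ for the signals with average dwell time $\tau_0$ and any fixed chatter bound.
\end{corollary}

The number $\tau_0$ does not depend on $N$, on the dimensions or on how close the models are.
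The supervisor in the proof always applies the output of one candidate controller, periodically reset, plus a probe.

\begin{remark}[Switching alone is not enough]
Let $x_{t+1}=2x_t+e_{\sigma_t}^\top u_t$ and $y_t=x_t$, with $u_t\in\RR^N$ and candidates $u=-2e_jy$.
Corollary~\ref{cor:dwell} applies with $\Lambda=2$ and $\lambda=1/2$.
Consider a deterministic supervisor that only switches among the candidates.
Along the trajectory $x_t=2^t$, its choices are fixed in advance.
In each window of $N-1$ steps, the plant can take an index that is not tried, and this produces exactly that trajectory.
Such supervisors thus fail at dwell time $N-1$.
\end{remark}

Now let $\sigma$ be a time-homogeneous Markov chain, and let $\cS$ consist of the paths whose transitions all have positive probability.
A deterministic supervisor attains \emph{mean-square rate} $\rho$ if~\eqref{eq:rate} holds with its left side replaced by its root mean square over $\sigma$, for every initial mode and all deterministic $x_0,w,\eta$.
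Define the convex programs
\[
\vartheta_T:=\min_{Q\text{ adapted}}\ \max_{i\in[N]}\ \EE\big[\norm{\Phi_\sigma+\cR_\sigma Q_\sigma\cO_\sigma}^2\,\big|\,\sigma_0=i\big]^{1/2},\qquad\rho_{\rm ms}:=\inf_T\vartheta_T^{1/T}.
\]

\begin{corollary}[Hidden Markov jumps]\label{cor:markov}
For every library, every mean-square rate $\rho>\rho_{\rm ms}$ is attained without measuring $\sigma$.
Under \textup{(R0)} or \textup{(R1)}, no rate $\rho<\rho_{\rm ms}$ is attained, even with the corresponding mode information from Corollary~\ref{cor:generic}.
\end{corollary}

Finally, consider nonlinear models $x_{t+1}=f_{\sigma_t}(x_t,u_t)+w_t$ and $y_t=g_{\sigma_t}(x_t)+\eta_t$, where each $f_i$ and $g_i$ is continuously differentiable and vanishes at the origin.
A deterministic supervisor has \emph{local finite gain} if there are $\Gamma,r>0$ such that~\eqref{eq:gain} holds with $\beta_T=0$, for all $T$ and $\sigma\in\cS$, whenever $\norm\xi\le r$.

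\begin{corollary}[Nonlinear plants]\label{cor:nonlinear}
Local finite gain is achievable if and only if the library of linearizations at the origin has $\rho_\star<1$.
\end{corollary}

\begin{remark}[Gain and computation]\label{rem:cost}
The theorem is exact for stabilizability and for the rate, but not for the gain.
Our proof gives $\Gamma\le D(1+W^2/\gamma)$, where $W\le N^T$ and $D$ also depends on $\rho$.
Some dependence on the separation is unavoidable.
Take the scalar models $(C,A,B)=(1,2,1)$ and $(1+\delta,2,-1)$ under arbitrary switching.
For $\delta>0$, (R0) holds and $\rho_\star=0$.
However, sensor noise of size $\delta|x_t|$ can force $y_t=x_t$, and then one of the two modes gives $|x_{t+1}|\ge2|x_t|$.
A deterministic supervisor satisfying~\eqref{eq:gain} with $\beta_T=0$ therefore has $\Gamma\ge1/\delta$.

As for computation, the algorithm tracks up to $W$ hypotheses.
When all $B_i=0$ and switching is arbitrary, $\rho_\star$ is the joint spectral radius of the $A_i$, for which deciding whether $\rho_\star\le1$ is impossible in general~\citep{bt}.
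\end{remark}

\section{Conclusion}
For stabilization and for the decay rate, a supervisor that sees only noisy outputs is exactly as capable as a linear controller that is told the Markov parameters of the plant so far.
This turns supervision under hidden switching into a sequence of semidefinite programs.
It also shows that a large or poorly separated library need not force slow switching, although it can force a large gain.

Several questions remain open.
We have not determined the optimal gain, or whether far fewer than $W$ hypotheses suffice.
For Markov jumps, our converse requires (R0) or (R1).
For nonlinear plants, the extension proposed in~\citep{sj2}, our result is only local.

\appendix

\section{Additional related work}\label{app:related}
\paragraph{Hidden switching.}
\citet{vu} extended estimator-based supervision to slowly switching plants.
Designs based on mode detection appear in~\citep{cheng,battistelli,bbt,eising}, all under dwell-time or average dwell-time conditions.
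The closest precedent for our theorem is the work of \citet{xue}.
With a measured state and identifiable Markov modes, they characterized adaptive stabilizability by coupled Riccati-like equations; see~\citep{zguo} for a recent continuous-time counterpart.
Their criterion is a single finite-dimensional test, whereas ours is a hierarchy.
In exchange, Theorem~\ref{thm:main} allows noisy partial measurements and modes that can never be identified.
Minimax adaptive control~\citep{rantzer,kr} studies the value of the gain for a fixed unknown model.

\paragraph{Measured switching.}
Path-dependent linear controllers and the associated hierarchies of matrix inequalities were developed in~\citep{ld,lk}.
Program~\eqref{eq:theta} is of this kind, with the dependence on the path restricted to its Markov parameters.
For state feedback under arbitrary switching, \citet{lima} show that memory does not enlarge the class of stabilizable systems.

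\paragraph{Origins of the techniques.}
Combining a pseudo-inverse state estimate with a comparison of probed responses follows~\citep{sj2}.
Inputs that separate mode sequences were studied in~\citep{babaali,bbs}, under conditions that make the sequences distinguishable.
Counting rank increases is familiar from online learning of linear maps~\citep{kwik}, and scaling a signal with the size of the state recalls zooming quantizers~\citep{brockett}.
The signal $y-Gu$ is the usual input of the Youla parametrization, called ``Nature's $y$'' in~\citep{ssh}.
Projection onto linear functions of a Gaussian is classical statistical linearization, and the principle that nonlinear control does not help a \emph{known} linear plant appears in~\citep{kp}.

\section{Proof of Proposition~\ref{prop:imitate}}\label{app:imitate}
\paragraph{Step 1: Bounds that hold in every episode.}
Each input is a bounded linear function of the outputs so far, plus a probe whose norm is at most that of the earlier outputs. Hence
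\begin{equation}\label{eq:ubound}
\norm{u_t}\le D\norm{y_{0:t}}.
\end{equation}
Induction on $t$ in~\eqref{eq:plant} gives~\eqref{eq:apriori}. In particular, every probe satisfies $\norm v\le D\varepsilon(\norm{x_0}+\nu)$.

Fix an episode with start time $s$ and true word $pq$, and let $y,u$ denote its stacked outputs and inputs.
Whatever hypotheses are selected, $u=\hat Ky+v$, where each row $k$ of $\hat K$ is row $k$ of some $K_{q'}$.
There are finitely many such matrices $\hat K$.
Let $\hat Q=\hat K(I-G_q\hat K)^{-1}$, and let $M\ge1$ bound $\norm{\Phi_q+\cR_q\hat Q\cO_q}$ over all $q\in\cS_h$ and all $\hat K$.
This number does not depend on $L$ or $\varepsilon$, and it also bounds each $\norm{F_q}$.

We have $y=\cO_qx_s+G_qu+n$ with $\norm n\le D\nu$, so $u=\hat Q(\cO_qx_s+n)+(I-\hat KG_q)^{-1}v$. Therefore
\begin{equation}\label{eq:episode}
x_{s+h}=(\Phi_q+\cR_q\hat Q\cO_q)x_s+e,\qquad\norm e\le D(\varepsilon\norm{x_0}+\nu).
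\end{equation}
This identity holds along each trajectory, so it does not matter that $\hat K$ depends on the data.

\paragraph{Step 2: Regular episodes in which the probe dominates the noise.}
Let $y^\circ$ be the outputs that the law $u=K_qy+v$ would produce from the same state $x_s$, with the same probe and disturbances. Then
\[
y^\circ-\hat y^{pq}(v)=(I-G_qK_q)^{-1}\big(\cO_q(x_s-\hat x_p)+n\big).
\]
In a regular episode, Lemma~\ref{lem:rank} bounds the norm of this vector by $D_1\nu$, for a fixed constant $D_1$ of the same type as $D$. Suppose that
\begin{equation}\label{eq:dominate}
D_1\nu<\frac{\gamma\mu}{4W^2}.
\end{equation}
We show by induction on $k$ that row $k$ of $\hat K$ equals row $k$ of $K_q$.
If this holds for all earlier rows, then $y_{s+r}=y^\circ_r$ for $r\le k$, because the plant has no direct feedthrough.
The true hypothesis then has residual at most $D_1\nu$, and so does the hypothesis $p'q'$ selected at step $k$. Thus
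\[
\norm{\hat y_r^{pq}(v)-\hat y_r^{p'q'}(v)}\le2D_1\nu<\frac{\gamma\mu}{2W^2}\qquad\text{for all }r\le k.
\]
By~\eqref{eq:separate}, $G_q$ and $G_{q'}$ cannot first differ in any row $r\le k$. So $G_q^k=G_{q'}^k$, and adaptedness completes the induction.
Consequently $\hat K=K_q$, and the matrix in~\eqref{eq:episode} is $F_q$.

\paragraph{Step 3: The remaining regular episodes.}
If~\eqref{eq:dominate} fails, then $\norm Y=\mu/\varepsilon\le4D_1W^2\nu/(\gamma\varepsilon)$.
By~\eqref{eq:ubound} and~\eqref{eq:xhat}, $\norm{\hat x_p}\le D\norm Y$.
Lemma~\ref{lem:rank} then gives $\norm{\cO_qx_s}\le D(1+W^2/(\gamma\varepsilon))\nu$.
The first term of~\eqref{eq:episode} differs from $F_qx_s$ by $\cR_q(\hat Q-Q_q)\cO_qx_s$, which obeys a bound of the same form.
So any wrong selections in this episode can be charged to the noise.

\paragraph{Step 4: Combining the episodes.}
We have shown that $x_{(\ell+1)h}=\hat F_\ell x_{\ell h}+e_\ell$, where $\norm{\hat F_\ell}\le M$ for all $\ell$, where $\hat F_\ell=F_{q_\ell}$ for $\ell\notin E(\sigma)$, and where
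\[
\norm{e_\ell}\le D\varepsilon\norm{x_0}+D\Big(1+\frac{W^2}{\gamma\varepsilon}\Big)\nu.
\]
Unrolling this recursion and absorbing $LM^L$ into $D$ proves~\eqref{eq:imitate}.\qed

\section{Proofs of Proposition~\ref{prop:converse} and Theorem~\ref{thm:main}}\label{app:main}
\subsection*{Part 1: The converse}
Suppose that a supervisor with side information $\iota$ satisfies~\eqref{eq:gain}.
Fix $T$, and let $b\ge1$ bound all $\norm{B_i}$ and $\norm{C_i}$.
The constants $c_1,c_2$ below do not depend on $T$ or $\sigma$.

\paragraph{Step 1: Gaussian projection.}
Choose $a>0$ with $a^2\ge\beta_T$.
Let $d\in\RR^{Td_u}$ and $n\in\RR^{Td_y}$ have independent $\mathcal N(0,a^2)$ entries, independent of $\omega$.
For each $\sigma\in\cS_T$, run the supervisor with
\begin{equation}\label{eq:experiment}
x_0=0,\qquad w_t=B_{\sigma_t}d_t,\qquad\eta_t=n_t.
\end{equation}
Integrating~\eqref{eq:gain} shows that $u$ is square integrable and that $\EE\norm{x_{0:T}}^2\le c_1^2a^2T$, where $c_1^2=\Gamma^2(b^2d_u+d_y)+1$.

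Put $z=y-G_\sigma u=G_\sigma d+n$.
Since $y_t=z_t+\sum_{s<t}G_\sigma(t,s)u_s$, induction shows that $u_t$ is a function of $(z_{0:t},\iota_t,\omega)$, and this function is the same for all $\sigma$.
The vector $z_{0:t}$ is centered Gaussian with covariance $a^2(I+G_\sigma^t(G_\sigma^t)^\top)$, which is also determined by $\iota_t$.
Define row $t$ of $Q_\sigma$ as
\[
\EE[u_tz_{0:t}^\top]\ \EE[z_{0:t}z_{0:t}^\top]^{-1},
\]
padded with zeros.
This row depends only on $\iota_t$. So $Q$, and with it $K_\sigma=Q_\sigma(I+G_\sigma Q_\sigma)^{-1}$, is $\iota$-adapted.

Let $\Pi$ be the orthogonal projection in $L^2$ onto the linear functions of $(d,n)$, applied coordinatewise.
A linear function of $(d,n)$ that is orthogonal to $z_{0:t}$ is centered and independent of $(z_{0:t},\omega)$, so it is orthogonal to $u_t$.
Hence $\Pi u=Q_\sigma z$.
The state is linear in $u+d$, so $\Pi x_{0:T}$ is the state of the linear loop $u=K_\sigma y$ under~\eqref{eq:experiment}.
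Let $\Psi_\sigma$ be the matrix that maps $(d,n)$ to $x_{0:T}$ in that loop. With $\norm{\cdot}_F$ the Frobenius norm,
\[
a^2\norm{\Psi_\sigma}^2\le a^2\norm{\Psi_\sigma}_F^2=\EE\norm{\Pi x_{0:T}}^2\le\EE\norm{x_{0:T}}^2,
\]
and therefore $\norm{\Psi_\sigma}\le c_1\sqrt T$.

\paragraph{Step 2: Initial states and process noise.}
Fix $\sigma$ and a nonzero pair $(x_0,w)$.
We claim that the state equation with these data has a solution $(x',u')$ with $\norm{(x',u')}\le(\Gamma+1)\norm{(x_0,w)}$.
To see this, scale $(x_0,w)$ until its squared norm exceeds $\beta_T$, and run the supervisor with $\eta=0$.
Average the trajectory over $\omega$ and scale back. The claim follows from linearity, Jensen's inequality and~\eqref{eq:gain}.

Let $(x,u,y)$ be the trajectory of the linear loop $u=K_\sigma y$ with data $(x_0,w)$ and $\eta=0$. The difference $e=x-x'$ satisfies
\[
e_0=0,\qquad e_{t+1}=A_{\sigma_t}e_t+B_{\sigma_t}(u_t-u'_t),\qquad y_t=C_{\sigma_t}e_t+C_{\sigma_t}x'_t.
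\]
This is the linear loop under~\eqref{eq:experiment}, with $d_t=-u'_t$ and $n_t=C_{\sigma_t}x'_t$. Hence
\begin{equation}\label{eq:sqrt}
\norm{x_{0:T}}\le c_2\sqrt T\,\norm{(x_0,w)},\qquad c_2:=(\Gamma+1)(1+bc_1).
\end{equation}

\paragraph{Step 3: Discounting.}
Let $\zeta=1-1/(2c_2\sqrt T)$, and define $\tilde K_\sigma(t,s)=\zeta^{t-s}K_\sigma(t,s)$. This family is again $\iota$-adapted.
Take a noise-free trajectory under $u=\tilde K_\sigma y$, and put $(\bar x_t,\bar u_t,\bar y_t)=\zeta^{-t}(x_t,u_t,y_t)$.
Then $\bar u=K_\sigma\bar y$, $\bar y_t=C_{\sigma_t}\bar x_t$ and
\[
\bar x_{t+1}=A_{\sigma_t}\bar x_t+B_{\sigma_t}\bar u_t+(1-\zeta)\bar x_{t+1}.
\]
Treating the last term as process noise,~\eqref{eq:sqrt} gives $\norm{\bar x_{0:T}}\le c_2\sqrt T\norm{x_0}+\tfrac12\norm{\bar x_{0:T}}$.
Since $x_T=\zeta^T\bar x_T$, we obtain
\[
\theta_T^\iota\le2c_2\sqrt T\,\exp\big(-\sqrt T/(2c_2)\big)\longrightarrow0.
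\]

\paragraph{Step 4: Rates.}
Suppose that the supervisor attains rate $\rho<\bar\rho$.
Multiplying $x_t,u_t,y_t,\eta_t$ by $\bar\rho^{-t}$ and $w_t$ by $\bar\rho^{-t-1}$ gives a supervisor for the library $(C_i,A_i/\bar\rho,B_i/\bar\rho)$.
It attains rate $\rho/\bar\rho<1$, so it has finite gain.
The new Markov parameters are $\bar\rho^{\,s-t}G_\sigma(t,s)$, so $\iota$ is still a side information.
The same change of variables is a bijection between the $\iota$-adapted controllers of the two libraries, and the new program has value $\bar\rho^{-T}\theta_T^\iota$.
By Steps 1--3, this tends to zero. This proves Proposition~\ref{prop:converse}.

\subsection*{Part 2: Achievability}
Let $\rho_\star<\rho_1<\rho$.
Choose $h$ with $\theta_h\le\rho_1^h$, and an adapted family that attains $\theta_h$. This fixes $M$.
The coefficient of $\norm{x_0}$ in~\eqref{eq:imitate} is then at most
\[
\big(M\max\{1,\rho_1^{-h}\}\big)^{d_x}\rho_1^T+D\varepsilon.
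\]
Choose $L$ so that the first term is at most $\rho^T/2$. This fixes $D$.
Then choose $\varepsilon\in(0,1]$ with $D\varepsilon\le\rho^T/2$.
By shift invariance, Proposition~\ref{prop:imitate} applies to every cycle. Writing $\nu_k$ for the norm of the disturbances in cycle $k$,
\begin{equation}\label{eq:recursion}
\norm{x_{(k+1)T}}\le\rho^T\norm{x_{kT}}+D\Big(1+\frac{W^2}{\gamma\varepsilon}\Big)\nu_k.
\end{equation}
Unrolling~\eqref{eq:recursion}, and using~\eqref{eq:apriori} inside the current cycle, gives~\eqref{eq:rate}.

\subsection*{Part 3: Conclusion of the proof}
An ordinary supervisor is a supervisor with side information $\iota_t=G^t_\sigma$ that ignores it.
So Part 1 gives (a)$\Rightarrow$(b), and it shows that every attained rate is at least $\rho_\star$.
Part 2 gives (b)$\Rightarrow$(c) and attains every rate above $\rho_\star$.
Finally, (c)$\Rightarrow$(a) was noted after Definition~\ref{def:gain}.\qed

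\section{Proofs of the corollaries}\label{app:cor}
\subsection*{Proof of Corollary~\ref{cor:generic}}
Let $\iota_t=\sigma_{0:t}$ under (R0) and $\iota_t=\sigma_{0:t-1}$ under (R1).
In both cases $\iota_t$ determines $G_\sigma^t$, so it is a side information.
Conversely, under (R0), the block $G_\sigma(r,r-1)$ determines $\sigma_r$ for $r\ge1$.
Under (R1), the blocks $G_\sigma(r,r-1)$, $G_\sigma(r+1,r)$ and $G_\sigma(r+1,r-1)$ determine $\sigma_r$ for $r\ge1$.
So $G_\sigma^t$ determines all of $\iota_t$ except possibly $\sigma_0$.

Apply $u_0=0$ and then run an $\iota$-adapted controller on the shifted word. The result is an adapted controller, so
\begin{equation}\label{eq:idle}
\theta_{T+1}\le\max_i\norm{A_i}\;\theta_T^\iota.
\end{equation}
By Proposition~\ref{prop:converse} and~\eqref{eq:idle}, finite gain with side information $\iota$ implies $\rho_\star<1$, and rate $\rho$ with side information $\iota$ implies $\rho_\star\le\rho$.
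Theorem~\ref{thm:main} completes the proof.\qed

\subsection*{Proof of Corollary~\ref{cor:dwell}}
Here $c$ denotes constants that depend only on $\Lambda$ and $\lambda$.
Write controller $j$ as $\chi_{t+1}=A^{\rm c}_j\chi_t+B^{\rm c}_jy_t$ and $u_t=C^{\rm c}_j\chi_t+D^{\rm c}_jy_t$.
All trajectories in this proof are noise-free.

\paragraph{Step 1: Models with the same Markov parameters can share a controller.}
Suppose that the constant words $i\cdots i$ and $j\cdots j$ of length $m$ have the same matrix $G$.
Apply controller $j$, from $\chi_0=0$, to model $i$ for $m$ steps, and call the trajectory $(x,u,y)$.
Let $(u',y')$ be the response of the matched loop $[i,i]$ from $(x_0,0)$, so that $\norm{u'_t}+\norm{y'_t}\le c\lambda^t\norm{x_0}$.

Both trajectories start at $x_0$, so $y=G(u-u')+y'$ on these $m$ steps.
Thus $(u,y)$ is also the response, from rest, of the matched loop $[j,j]$ to the actuator disturbance $-u'$ and the sensor noise $y'$.
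It follows that $\norm{u_t}+\norm{y_t}\le c(t+1)\lambda^t\norm{x_0}$ for $t<m$. Finally, the identity
\[
\begin{bmatrix}x_{t+1}\\0\end{bmatrix}=A_{[i,i]}\begin{bmatrix}x_t\\0\end{bmatrix}+\begin{bmatrix}B_i(u_t-D_i^{\rm c}y_t)\\-B^{\rm c}_iy_t\end{bmatrix}
\]
gives $\norm{x_m}\le cm^2\lambda^m\norm{x_0}$. Fix $m=m(\Lambda,\lambda)$ so that this factor is at most $1/2$.

\paragraph{Step 2: An adapted controller.}
Divide a horizon $km$ into $k$ windows of length $m$.
In each window, use from zero state the first controller $j$ whose constant word has the same matrix $G$ as the preceding window.
Use controller $1$ in the first window, and whenever there is no such $j$. This controller is adapted.

If $\sigma$ is constant on a window and its predecessor, Step 1 shows that the state contracts by $1/2$ over that window.
At most $1+2(N_0+km/\tau_0)$ windows fail this condition.
In each of them the state grows by at most $P=(5\Lambda^3)^m$, because $\norm{A_{[i,j]}}\le5\Lambda^3$.
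With $\tau_0=4m\log_2(2P)$, we get
\[
\theta_{km}\le2^{-k}(2P)^{1+2N_0+2km/\tau_0}=(2P)^{1+2N_0}\,2^{-k/2}.
\]
Hence $\rho_\star\le2^{-1/(2m)}<1$. For large $k$, this controller can itself serve as the input of Algorithm~\ref{alg:cycle}, with $h=km$.\qed

\subsection*{Proof of Corollary~\ref{cor:markov}}
Let $\rho_{\rm ms}<\rho_1<\rho$. Choose $h$ and an adapted family with $\EE[\norm{F_\sigma}^2\mid\sigma_0=i]\le\rho_1^{2h}$ on horizon $h$, for all $i$.
Bound the squared product in~\eqref{eq:imitate} by the sum of the corresponding products over all sets $E$ with $|E|\le d_x$.
There are at most $(L+1)^{d_x}$ such sets. Applying the Markov property to each term gives
\[
\EE\Big[\prod_{\ell\notin E(\sigma)}\norm{F_{q_\ell}}^2\,\Big|\,\sigma_0=i\Big]\le\big((L+1)\max\{1,\rho_1^{-2h}\}\big)^{d_x}\rho_1^{2T}.
\]
For large $L$ and then small $\varepsilon$, the coefficient of $\norm{x_0}$ in~\eqref{eq:imitate} therefore has root mean square at most $\rho^T$, for every initial mode.
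The state $x_{kT}$ depends only on the modes before time $kT$.
By the Markov property and Minkowski's inequality,~\eqref{eq:recursion} holds for root mean squares. As before, this gives mean-square rate $\rho$.

For the converse, let $\iota$ be as in the proof of Corollary~\ref{cor:generic}, and suppose that a supervisor with side information $\iota$ attains mean-square rate $\rho$.
Run it with $x_0\sim\mathcal N(0,I)$, independent of $\sigma$, and without noise.
For a fixed word $\sigma$, we have $z=y-G_\sigma u=\cO_\sigma x_0$, and $\iota_t$ determines rows $0,\dots,t$ of $\cO_\sigma$.
Project onto the linear functions of $x_0$ as in Step 1 of Appendix~\ref{app:main}, using a pseudo-inverse of the covariance.
This gives an $\iota$-adapted $Q$ with
\[
\norm{\Phi_\sigma+\cR_\sigma Q_\sigma\cO_\sigma}_F^2\le\EE\big[\norm{x_T}^2\,\big|\,\sigma\big].
\]
The right side has mean at most $\Gamma^2d_x\rho^{2T}$ for every initial mode.
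Idling for one step as in~\eqref{eq:idle} yields $\vartheta_{T+1}\le\max_i\norm{A_i}\,\Gamma\sqrt{d_x}\,\rho^T$, so $\rho_{\rm ms}\le\rho$.\qed

\subsection*{Proof of Corollary~\ref{cor:nonlinear}}
\paragraph{Step 1: Local finite gain passes between a library and its linearization.}
Suppose that a supervisor has local finite gain, with constants $\Gamma\ge1$ and $r$, for either one of the two libraries.
A trajectory of the other library with data $\xi$ is a trajectory of the first with data $\xi'$, where $\xi'-\xi$ consists of the Taylor remainders of the $f_i$ and $g_i$, up to sign.
Choose $r_0$ so that, on the ball of radius $r_0$, each remainder is at most $1/(4\Gamma)$ times the norm of its argument.
Assume that $2\norm\xi\le r$ and $2\Gamma\norm\xi\le r_0$.

Order the components of $\xi'$ as $x_0,\eta'_0,w'_0,\eta'_1,\dots$, and suppose that the first $k$ of them have total norm at most $2\norm\xi$. This is true for $k=1$.
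Setting the later components to zero and applying~\eqref{eq:gain} shows that the states and inputs determined by the first $k$ components have total norm at most $2\Gamma\norm\xi$.
The remainders in the first $k+1$ components depend only on these signals, so their total norm is at most $\sqrt2\cdot2\Gamma\norm\xi/(4\Gamma)\le\norm\xi$.
By induction, $\norm{\xi'}\le2\norm\xi$. The supervisor thus has local gain $2\Gamma$ for the other library.

\paragraph{Step 2: For a linear library, local finite gain is equivalent to $\rho_\star<1$.}
If $\rho_\star<1$, apply Theorem~\ref{thm:main}(c).
Conversely, saturate the supervisor's inputs at norm $\Gamma r$. This changes no trajectory with $\norm\xi\le r$.
Now repeat Part 1 of Appendix~\ref{app:main} with $a$ small.
For fixed $T$, saturation bounds $\norm{x_{0:T}}^2$ by a constant times $1+\norm\xi^2$.
The event $\norm\xi>r$ therefore contributes $o(a^2)$ to $\EE\norm{x_{0:T}}^2$ as $a\to0$, for each of the finitely many words.
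So $\EE\norm{x_{0:T}}^2\le c_1^2a^2T$ still holds for small $a$.
In Step 2 of that proof, scale $(x_0,w)$ into the ball of radius $r$. Step 3 is unchanged, and $\theta_T\to0$.\qed

\end{document}
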